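# The optimal stable convergence rate of complex moments on equispaced points for verified Hermitian eigenvalue computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verification methods using complex moments for generalized Hermitian eigenvalue problems combine the solutions of linear systems at $N$ equispaced points on a circle. If the unwanted eigenvalues lie at least $R>1$ radii from the center, the trapezoidal rule damps them by $R^{-N}$. We ask how much faster the same solutions can damp them without exponential amplification of rounding errors. The answer is $e^{-c_*N}$, where $c_*=\frac12(1-R^{-2})K'(R^{-2})$ and $K'$ is the complementary complete elliptic integral. We construct explicit weights that attain this rate and amplify errors by at most $3+2\log N$, and we show that every larger exponent forces exponential amplification. The ratio $c_*/\log R$ exceeds one and tends to $\pi/2$ as $R\to1$. Hence, in this limit, the factor two that the Rayleigh–Ritz procedure gains over the trapezoidal Hankel matrix approach becomes $\pi$. The resulting numbers of points are asymptotically optimal in the worst case, even among nonlinear methods, when eigenvalues are verified from enclosures of inner products of the solutions, or eigenvectors from enclosures of the solutions.

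## 1 Introduction

This study concerns rigorous enclosures of the eigenvalues $\lambda_1\le\dots\le\lambda_t$ that the problem
$$A\boldsymbol x_i=\lambda_iB\boldsymbol x_i,\qquad \boldsymbol x_i\in\mathbb C^n\setminus\{\boldsymbol 0\},\tag{1.1}$$
has in a given real interval $\Omega$, and of their eigenvectors. The matrices $A$ and $B$ are Hermitian, $B$ is positive semidefinite, and the pencil $zB-A$ is regular. After shifting and scaling, $\Omega=[-1,1]$. As in [9, 10], we take as known the number $t$ and a number $R>1$ such that the remaining finite eigenvalues $\lambda_{t+1},\dots,\lambda_r$ lie in
$$E=\{x\in\mathbb R:|x|\ge R\}.$$

Imakura, Morikuni, and Takayasu [9, 10] turned the contour integral eigensolvers of [16, 17] into verification methods. For a matrix $V\in\mathbb C^{n\times\ell}$, they enclose
$$Y_j=(z_jB-A)^{-1}BV,\qquad z_j=e^{(2j-1)\pi\mathrm i/N},\qquad j=1,\dots,N,\tag{1.2}$$
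and apply the trapezoidal rule on the unit circle $\Gamma$. Throughout, $N$ is even. Their error bounds have a truncation part and a rounding part. For eigenvalues, the truncation part is of order $R^{-N}$ in the Hankel matrix approach [9] and $R^{-2N}$ in the Rayleigh–Ritz procedure approach [10]. The second approach thus halves $N$, but its verified radii were often larger, which is attributed to the rounding errors in $Y_j$ [10, Remark 3.1]. This suggests a question. *How far can $N$ be reduced for the points (1.2) before accuracy must be lost to rounding errors?*

Earlier work on accelerating such eigensolvers falls into two groups, according to whether the points are moved or kept.

In the first group, Güttel et al. [6] take the poles of Zolotarev's rational function as points. Kollnig et al. [11] optimize the points numerically, and Horning and Trefethen [8] obtain them from rational approximation. Hale and Trefethen [7] gain a factor $\pi/2$ over Gauss quadrature on an interval by transplanting its points. When the points are free and $R$ is near one, Zolotarev's points are far better than equispaced ones (see Section 4).

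In the second group, Xi and Saad [20] fit weights to prescribed poles by least squares. Austin and Trefethen [3] and Shao and Nakatsukasa [18] process resolvent samples nonlinearly, by locating the poles of a rational approximant. Chen and Li [5] prove an asymptotic optimality property of the trapezoidal rule for separating complex spectra. This study belongs to the second group. To our knowledge, the best stable rate for a real spectrum has not been determined. The closest results in spirit are the impossibility theorems of Platte, Trefethen, and Kuijlaars [14] and Adcock, Platte, and Shadrin [1] for approximation on an interval. There, equispaced samples permit no stable geometric convergence. Here, there is a positive threshold.

Let $\kappa=R^{-2}$, and let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $\kappa$ and $\sqrt{1-\kappa^2}$. The threshold is
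$$c_*=\tfrac12(1-\kappa)K'.\tag{1.3}$$
Suppose that the data are enclosed with radius $\varepsilon$ and that a verified radius $\varepsilon^{1-o(1)}$ is required. For fixed $R$ and $\varepsilon\to0$, the number of points is asymptotic to $\log(1/\varepsilon)$ times the following factor.

| Enclosed data | Verified quantity | Trapezoidal rule [9, 10] | Necessary and sufficient |
|---|---|---|---|
| $\mathcal D_1$: all $V^{\mathsf H}BY_j$ | eigenvalues | $1/\log R$ | $1/c_*$ |
| $\mathcal D_2$: $\mathcal D_1$ and all $Y_i^{\mathsf H}BY_j$, $Y_i^{\mathsf H}AY_j$ | eigenvalues | $1/(2\log R)$ | $1/(2c_*)$ |
| all $Y_j$, with $B$ positive definite | eigenspace for $\Omega$ | $1/\log R$ | $1/c_*$ |

Sufficiency holds under the rank condition on $V$ used in [9, 10]. Necessity is a worst-case statement over pencils of arbitrary size. It covers every method that learns about $A$ only through $t$, $R$, and the listed enclosures.

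Section 2 constructs the weights and derives the verified bounds. Section 3 proves optimality and treats other distributions of points on the circle. Section 4 tabulates the exponents, and Section 5 gives conclusions.

## 2 Reweighted complex moment approach

We keep the linear systems (1.2) and change only the coefficients with which their solutions are combined. We write $\|f\|_X=\sup_{x\in X}|f(x)|$ and mark computed quantities with a tilde.

### 2.1 $N$-point rules and their filters.

Weights $w=(w_1,\dots,w_N)$ define the filter $d(x)=\sum_jw_j/(z_j-x)$. The points are the roots of $z^N=-1$, so partial fractions give a one-to-one correspondence between weights and polynomials $p$ of degree less than $N$:
$$d(x)=\frac{p(x)}{1+x^N},\qquad w_j=\frac{z_jp(z_j)}N.\tag{2.1}$$
The trapezoidal rule is $p=1$. If the entries of each $Y_j$ are enclosed in discs of radius $\varepsilon$, interval arithmetic encloses $\sum_jw_jz_j^kY_j$ with radius $\|w\|_1\varepsilon$. Thus $\|w\|_1$ measures the amplification of rounding errors. The next lemma shows that the size of $d$ on $E$ measures the truncation error.

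**Lemma 2.1.** *The finite eigenvalues of (1.1) have $B$-orthonormal eigenvectors $\boldsymbol x_1,\dots,\boldsymbol x_r$. If $k\ge0$ and $k+\deg p\le N-2$, then*
$$S_k:=\sum_{j=1}^Nw_jz_j^kY_j=\sum_{i=1}^r\lambda_i^kd(\lambda_i)\,\boldsymbol x_i\boldsymbol x_i^{\mathsf H}BV.\tag{2.2}$$

*Proof.* Choose $\gamma\in\mathbb R$ with $A-\gamma B$ nonsingular. Put $G=(A-\gamma B)^{-1}B^{1/2}$ and $T=B^{1/2}G$. From $(zB-A)G=B^{1/2}((z-\gamma)T-I)$, we get
$$(zB-A)^{-1}B=G((z-\gamma)T-I)^{-1}B^{1/2}.$$
The nonzero eigenvalues of the Hermitian matrix $T$ are $1/(\lambda_i-\gamma)$. Let $\boldsymbol u_i$ be corresponding orthonormal eigenvectors. Then $\boldsymbol x_i=(\lambda_i-\gamma)G\boldsymbol u_i$ satisfies (1.1) and $B^{1/2}\boldsymbol x_i=\boldsymbol u_i$. Hence
$$(zB-A)^{-1}B=\sum_{i=1}^r\frac{\boldsymbol x_i\boldsymbol x_i^{\mathsf H}B}{z-\lambda_i}+C,$$
where the constant matrix $C$ comes from the kernel of $T$. Apply (2.1) to $x^kp(x)$. The term $C$ drops out because $\sum_jz_j^h=0$ for $1\le h\le N-1$. ∎

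### 2.2 Construction of the weights.

The polynomial $p$ will have zeros on $E$, which make the filter small there, and zeros on $\Gamma$, which compensate for them inside the disc. Placing zeros at the quantiles of a measure is a standard device in weighted approximation [19]. The placement below also makes the real part nonnegative, which yields explicit constants.

Let $P_a(\vartheta)=(1-a^2)/|1-ae^{\mathrm i\vartheta}|^2$ be the Poisson kernel. Take integers $q\ge1$ and $L\ge0$, and numbers $a_1,\dots,a_L\in(0,1)$ such that
$$\sum_{i=1}^LP_{a_i}(0)\le q.\tag{2.3}$$
Define
$$Z(\xi)=\prod_{i=1}^L\frac{\xi-a_i}{1-a_i\xi},\qquad \phi(\vartheta)=q\vartheta-\sum_{i=1}^L\int_0^\vartheta P_{a_i}(u)\,\mathrm du.$$
Each $P_{a_i}$ is even and strictly decreasing on $[0,\pi]$. Therefore $\phi$ is odd, is convex on $[0,\pi]$, and satisfies $\phi'>0$ on $(0,\pi]$ and $\phi(\pi)=(q-L)\pi$. It equals an odd multiple of $\pi$ at exactly $q-L$ points $\vartheta_j\in(-\pi,\pi]$. Set
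$$g(\xi)=\prod_{i=1}^L(1-a_i\xi)\prod_{j=1}^{q-L}(1-e^{-\mathrm i\vartheta_j}\xi).\tag{2.4}$$

**Lemma 2.2.** *The polynomial $g$ is real, and*

1. $\xi^qg(1/\xi)=Z(\xi)g(\xi)$;
2. $\operatorname{Re}g(\xi)\ge0$ *for* $|\xi|=1$;
3. $e^{-1/2}\le g(\xi)\le e$ *for* $0\le\xi\le1$.

*Proof.* The second product in (2.4) consists of factors $1-2\xi\cos\vartheta_j+\xi^2$ and possibly the factor $1+\xi$. These are real and palindromic, which proves the first assertion.

Define $\log g$ in the disc as the sum of the principal logarithms of the factors, and follow $\arg g(e^{\mathrm i\vartheta})$ from its value $0$ at $\vartheta=0$. A factor $1-a_i\xi$ contributes the slope $(1-P_{a_i})/2$. A factor $1-e^{-\mathrm i\vartheta_j}\xi$ contributes the slope $1/2$ and a jump $-\pi$ at $\vartheta_j$. The total slope is $\phi'/2$, so
$$\arg g(e^{\mathrm i\vartheta})=\psi(\phi(\vartheta)),$$
where $\psi$ is $2\pi$-periodic with $\psi(u)=u/2$ on $(-\pi,\pi)$. Since $|\psi|\le\pi/2$, the second assertion follows.

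The Taylor coefficients of $\log g$ are the sine coefficients of $\psi\circ\phi$. Summing the series for $0<\xi<1$ gives
$$\pi\log g(\xi)=\int_0^\pi\frac{2\xi\sin\vartheta\;\psi(\phi(\vartheta))}{1-2\xi\cos\vartheta+\xi^2}\,\mathrm d\vartheta=\int_0^\pi h(\vartheta)\cot\frac\vartheta2\;\psi(\phi(\vartheta))\,\mathrm d\vartheta,$$
where
$$h(\vartheta)=\frac{4\xi\sin^2(\vartheta/2)}{(1-\xi)^2+4\xi\sin^2(\vartheta/2)}.$$
Thus
$$\pi\log g(\xi)=\int_0^\pi h'(\vartheta_0)I(\vartheta_0)\,\mathrm d\vartheta_0,\qquad I(\vartheta_0)=\int_{\vartheta_0}^\pi\cot\frac\vartheta2\;\psi(\phi(\vartheta))\,\mathrm d\vartheta.$$
Because $h$ increases from $0$ to at most $1$, it suffices to prove $-\pi/2\le I\le\pi$.

Substitute $u=\phi(\vartheta)$ and put $F(u)=\cot(\vartheta/2)/\phi'(\vartheta)$. Convexity of $\phi$ shows that $F$ is nonincreasing and that $0\le F(u)\le2/(\vartheta\phi'(\vartheta))\le2/u$. Also $F(\phi(\pi))=0$. A primitive of $\psi$ is $\Psi(u)=\frac14\operatorname{dist}(u,2\pi\mathbb Z)^2$. With $u_0=\phi(\vartheta_0)$, integration by parts gives
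$$I(\vartheta_0)=-\Psi(u_0)F(u_0)+\int_{u_0}^{\phi(\pi)}\Psi(u)\,(-F'(u))\,\mathrm du.$$
As $0\le\Psi(u)\le\pi u/4$, we have $I\ge-\pi/2$. As $\Psi(u)\le\frac14\min(u,\pi)^2$, we have
$$I\le\int_0^{\phi(\pi)}\tfrac14\min(u,\pi)^2(-F'(u))\,\mathrm du=\int_0^\pi\frac u2F(u)\,\mathrm du\le\pi.$$
The cases $\xi=0,1$ follow by continuity. ∎

We choose the $a_i$ so that $Z(y^2)$ is a Chebyshev–Blaschke product. The following facts are classical [2, 13]. For $L\ge1$, let
$$a_i=\kappa\operatorname{cd}^2\!\Big(\frac{(2i-1)K}{2L},\kappa\Big),\qquad i=1,\dots,L,\tag{2.5}$$
where $\operatorname{cd}$ is the Jacobi elliptic function. Let $\kappa_1$ be the modulus whose complete integrals satisfy $K_1'/K_1=2LK'/K$. Then
$$Z\big(\kappa\operatorname{cd}^2(Ku,\kappa)\big)=\sqrt{\kappa_1}\operatorname{cd}(2LK_1u,\kappa_1).\tag{2.6}$$
Moreover, every modulus satisfies $\sqrt\kappa\le2e^{-\pi K'/(4K)}$. Applying this inequality to $\kappa_1$ and taking $u$ real in (2.6) yields
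$$\|Z\|_{[0,\kappa]}\le2e^{-L\pi K'/(2K)}.\tag{2.7}$$
Differentiating (2.6) and squaring yields
$$K^2\xi(\kappa-\xi)(1-\kappa\xi)Z'(\xi)^2=L^2K_1^2(\kappa_1-Z^2)(1-\kappa_1Z^2).$$
On the unit circle $|Z|=1$, and so
$$\sum_{i=1}^LP_{a_i}(\vartheta)=|Z'(e^{\mathrm i\vartheta})|=\frac{LK_1\,|1-\kappa_1Z(e^{\mathrm i\vartheta})^2|}{K\,|1-\kappa e^{\mathrm i\vartheta}|}.\tag{2.8}$$

**Theorem 2.1.** *Let $1\le q<N/2$ and $L=\lfloor2(1-\kappa)Kq/\pi\rfloor$. Then the numbers (2.5) satisfy (2.3). The weights and filter (2.1) for $p(x)=g(x^2)$ satisfy*
$$\|w\|_1\le3+2\log N,\tag{2.9}$$
$$\frac1{2\sqrt e}\le d(x)\le e\qquad(x\in\Omega),\tag{2.10}$$
$$|d(x)|\le22R^2e^{-2c_*q}|x|^{2q-N}\qquad(x\in E).\tag{2.11}$$

*Proof.* If $L=0$, then (2.3) and (2.7) are trivial. Otherwise $K_1\le\frac\pi2(1-\kappa_1^2)^{-1/2}$ gives $K_1(1-\kappa_1)\le\pi/2$. Hence (2.8) gives
$$\sum_iP_{a_i}(0)\le\frac{L\pi}{2K(1-\kappa)}\le q.$$

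The bound (2.10) follows from the third part of Lemma 2.2.

For $x\in E$, the first part of the lemma gives $p(x)=x^{2q}Z(x^{-2})g(x^{-2})$. By (2.7) and the choice of $L$,
$$|Z(x^{-2})|\le2e^{\pi K'/(2K)}e^{-(1-\kappa)K'q}\le\frac8\kappa e^{-2c_*q}.$$
Since $g(x^{-2})\le e$ and $8e<22$, we obtain (2.11).

By the second part of the lemma and $g(0)=1$, the measure $\operatorname{Re}g(e^{\mathrm i\vartheta})\,\mathrm d\vartheta/(2\pi)$ is a probability measure. Comparing coefficients shows that $g(\xi)$ is the mean of $\mathcal K(\xi e^{-\mathrm i\vartheta})$ under this measure, where $\mathcal K(\xi)=1+2\sum_{k=1}^q\xi^k$. The numbers $z_j^2$ run twice through $N/2$ equispaced points. Thus $\|w\|_1$ is at most the largest average of $|\mathcal K|$ over $N/2$ equispaced points of $\Gamma$.

For $|\vartheta|\le\pi$, we have $|\mathcal K(e^{\mathrm i\vartheta})|\le\min(N,2\pi/|\vartheta|)$. Number such points $i=0,1,\dots$ in order of increasing $|\vartheta|$. The $i$th has $|\vartheta|\ge2\pi i/N$, so
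$$\|w\|_1\le\frac2N\Big(N+\sum_{i=1}^{N/2-1}\frac Ni\Big)\le3+2\log N.\qquad∎$$

**Remark 2.1.** The new exponent exceeds the trapezoidal one for every $R>1$, because
$$K'=\int_0^\infty\frac{\mathrm du}{\sqrt{(u^2+1)(u^2+\kappa^2)}}>\int_0^\infty\frac{\mathrm du}{(u+1)(u+\kappa)}=\frac{2\log R}{1-\kappa}.$$
As $R\to1$, we have $K'\to\pi/2$, and hence $c_*/\log R\to\pi/2$.

### 2.3 Verification of eigenvalues.

Assume $\ell m=t$ and $N\ge2m+4$. Use Theorem 2.1 with $q=N/2-m-1$. Then
$$|x^kd(x)|\le\tau:=22e^{-c_*(N-2m-2)}\qquad(x\in E,\ 0\le k\le2m).\tag{2.12}$$

We treat the two approaches together, with an index $s\in\{1,2\}$.

- For the Hankel matrix approach ($s=1$), the $(i,j)$ blocks of $H$ and $H^<$ are $V^{\mathsf H}BS_{i+j}$ and $V^{\mathsf H}BS_{i+j+1}$, where $0\le i,j<m$.
- For the Rayleigh–Ritz procedure approach ($s=2$), we set $H=S^{\mathsf H}BS$ and $H^<=S^{\mathsf H}AS$, where $S=[S_0,\dots,S_{m-1}]$.

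In either case, the matrices are linear in the data $\mathcal D_s$. By (2.2), their blocks are $\mathsf M_{i+j}$ and $\mathsf M_{i+j+1}$, where
$$\mathsf M_k=\sum_{i=1}^r\lambda_i^kd(\lambda_i)^s\,V^{\mathsf H}B\boldsymbol x_i\boldsymbol x_i^{\mathsf H}BV.$$
Following [9, 10], we let the subscripts "in" and "out" denote the sums over $i\le t$ and $i>t$, and we enclose the inner part. This is why $d$ need not be close to one on $\Omega$. Put $X_\Omega=[\boldsymbol x_1,\dots,\boldsymbol x_t]$, $\Lambda_\Omega=\operatorname{diag}(\lambda_1,\dots,\lambda_t)$, $D=d(\Lambda_\Omega)$, and
$$W=[C_\Omega,\Lambda_\Omega C_\Omega,\dots,\Lambda_\Omega^{m-1}C_\Omega]\in\mathbb C^{t\times t},\qquad C_\Omega=X_\Omega^{\mathsf H}BV.$$
Nonsingularity of $W$ is the rank condition of [9, 10].

**Theorem 2.2.** *Let $\tilde H$ and $\tilde H^<$ be Hermitian and within $\varepsilon_H$ of $H$ and $H^<$ in the spectral norm. Put $\Delta=\varepsilon_H+m\tau^s\|V^{\mathsf H}BV\|_2$. Then*
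$$\lambda_{\min}(\tilde H)\ge(2\sqrt e)^{-s}\sigma_{\min}(W)^2-\Delta.\tag{2.13}$$
*If $\lambda_{\min}(\tilde H)>\Delta$, then $W$ is nonsingular, and the ordered eigenvalues $\tilde\lambda_i$ of $z\tilde H-\tilde H^<$ satisfy*
$$|\lambda_i-\tilde\lambda_i|\le2\Delta/\lambda_{\min}(\tilde H),\qquad i=1,\dots,t.\tag{2.14}$$

*Proof.* Bessel's inequality and (2.12) give $\|\mathsf M_{k,\mathrm{out}}\|_2\le\tau^s\|V^{\mathsf H}BV\|_2$. Hence $\tilde H$ and $\tilde H^<$ are within $\Delta$ of
$$H_{\mathrm{in}}=W^{\mathsf H}D^sW,\qquad H^<_{\mathrm{in}}=W^{\mathsf H}D^s\Lambda_\Omega W.$$
Now (2.10) gives (2.13).

If $\lambda_{\min}(\tilde H)>\Delta$, then $H_{\mathrm{in}}$ is positive definite. So $W$ is nonsingular, and the inner pencil has the eigenvalues $\lambda_1,\dots,\lambda_t$. Its Rayleigh quotient $\rho(\boldsymbol y)$ lies in $[-1,1]$. Therefore
$$\left|\frac{\boldsymbol y^{\mathsf H}\tilde H^<\boldsymbol y}{\boldsymbol y^{\mathsf H}\tilde H\boldsymbol y}-\rho(\boldsymbol y)\right|=\frac{\big|\boldsymbol y^{\mathsf H}\big[(\tilde H^<-H^<_{\mathrm{in}})-\rho(\boldsymbol y)(\tilde H-H_{\mathrm{in}})\big]\boldsymbol y\big|}{\boldsymbol y^{\mathsf H}\tilde H\boldsymbol y}\le\frac{2\Delta}{\lambda_{\min}(\tilde H)}.$$
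The min–max principle gives (2.14). ∎

### 2.4 Verification of eigenvectors.

**Theorem 2.3.** *In the setting of Section 2.3, let $W$ be nonsingular. Then the columns of $S_{\mathrm{in}}$ span the eigenspace for $\Omega$, and*
$$\sigma_{\min}(B^{1/2}S_{\mathrm{in}})\ge\sigma_{\min}(W)/(2\sqrt e).$$
*The matrix $S_{\mathrm{in}}$ maps eigenvectors of $zH_{\mathrm{in}}-H^<_{\mathrm{in}}$ to eigenvectors of (1.1). If $B$ is positive definite and $\|\tilde Y_j-Y_j\|_2\le\varepsilon$ for all $j$, then $\tilde S_k=\sum_jw_jz_j^k\tilde Y_j$ satisfies*
$$\|\tilde S_k-S_{k,\mathrm{in}}\|_2\le(3+2\log N)\varepsilon+\tau\big(\|B^{-1}\|_2\|V^{\mathsf H}BV\|_2\big)^{1/2},\qquad0\le k<m.\tag{2.15}$$

*Proof.* We have $S_{\mathrm{in}}=X_\Omega DW$, so (2.10) gives the first two claims. If $\boldsymbol y$ is an eigenvector of the inner pencil, then $W\boldsymbol y$ and $DW\boldsymbol y$ are eigenvectors of $\Lambda_\Omega$, which gives the third. Finally, (2.2), (2.12), and Bessel's inequality give $\|B^{1/2}S_{k,\mathrm{out}}\|_2\le\tau\|V^{\mathsf H}BV\|_2^{1/2}$. Together with (2.9), this proves (2.15). ∎

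### 2.5 Implementation

Suppose that each matrix in $\mathcal D_s$ is known to within $\varepsilon\in(0,1)$ in the spectral norm. We may then take $\varepsilon_H=m\|w\|_1^s\varepsilon$. Choose the least even integer
$$N\ge2m+2+\frac1{c_*}\Big(\log22+\frac1s\log\frac1\varepsilon\Big).\tag{2.16}$$
This gives $\tau^s\le\varepsilon$. If $W$ is nonsingular, (2.13) shows that verification succeeds for small $\varepsilon$, with radius $O(\varepsilon\log^sN)$. The implied constant depends only on $m$, $\sigma_{\min}(W)$, and $\|V^{\mathsf H}BV\|_2$. For the eigenspace, (2.16) with $s=1$ gives radius $O(\varepsilon\log N)$ in (2.15). This proves the sufficiency claims of Section 1.

The weights depend only on $N$, $m$, and $R$, so they can be enclosed in advance to any precision. The points $\vartheta_j$ are found by bisection on the increasing function
$$\phi(\vartheta)=(q-L)\vartheta-2\sum_{i=1}^L\arctan\frac{a_i\sin\vartheta}{1-a_i\cos\vartheta}.$$

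**Algorithm 2.1** (Reweighted complex moment approach).

1. Choose $N$ by (2.16), and set $q=N/2-m-1$.
2. Enclose the weights of Theorem 2.1.
3. Enclose $Y_1,\dots,Y_N$, and from them $S$, $H$, and $H^<$.
4. Check $\lambda_{\min}(\tilde H)>\Delta$, enclose the $\tilde\lambda_i$, and widen the intervals by (2.14).
5. If eigenvectors are wanted and $B$ is positive definite, enclose $S_{\mathrm{in}}$ by (2.15). Multiply it by verified eigenvectors of the inner pencil, as in [10].

## 3 Optimality

### 3.1 Lower bound for the weights.

Let $\omega$ be the bounded harmonic function on $\{|x|>1\}\setminus E$ with boundary values $0$ on $\Gamma$ and $1$ on $E$. Extend it by zero to the unit disc. Suppose that $f$ is bounded and analytic for $|x|>1$ and continuous up to $\Gamma$. The two-constants theorem [15] states that
$$\log|f|\le(1-\omega)\log\|f\|_\Gamma+\omega\log\|f\|_E\qquad(|x|\geq1).$$

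For $0\le\operatorname{Re}\zeta<\log R$, we have
$$\omega(e^\zeta)=\frac2{K'}\operatorname{Re}\int_0^\zeta\frac{\mathrm du}{\sqrt{(1-\kappa e^{2u})(1-\kappa e^{-2u})}}.\tag{3.1}$$
To see this, consider the half-strip $\operatorname{Re}\zeta>0$, $0<\operatorname{Im}\zeta<\pi/2$. The integrand is real on the imaginary axis, on $[0,\log R)$, and on the upper side. It is imaginary on $(\log R,\infty)$, and its integral over $[0,\log R]$ is $K'/2$. The right-hand side is therefore a bounded harmonic function with the boundary values and reflection symmetries of $\omega(e^\zeta)$.

In particular, the outward normal derivative of $\omega$ at $e^{\mathrm i\theta}$ is
$$\nu(\theta)=\frac2{K'|1-\kappa e^{2\mathrm i\theta}|},\qquad\max_\theta\nu(\theta)=\nu(0)=\frac1{c_*}.\tag{3.2}$$

**Lemma 3.1.** *There is $\alpha\in(0,1)$, depending only on $R$, with the following property. Let $\eta,\delta\in(0,1)$, and let $J\ge0$ be an integer with $c_*J\le(1-\eta)\log(1/\delta)$. Then every polynomial $p$ of degree at most $J$ satisfies*
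$$\|p\|_\Omega\le\delta^{\alpha\eta^2}\max\big\{\|p\|_\Gamma,\ \delta^{-1}\|x^{-J}p\|_E\big\}.$$

*Proof.* Scale $p$ so that the maximum equals one, and put $T=\log(1/\delta)$. Then $|p|\le1$ in the unit disc. The two-constants theorem for $x^{-J}p$ gives
$$\log|p(x)|\le J\log|x|-T\omega(x)\qquad(|x|\ge1).$$
The integrand in (3.1) is even and analytic near zero. Hence there is $\varrho_0\in(0,1]$, depending only on $R$, such that
$$\omega(e^\zeta)\ge\frac1{c_*}\Big(1-\frac{|\zeta|^2}{2\varrho_0^2}\Big)\operatorname{Re}\zeta\qquad(|\zeta|\le\varrho_0,\ \operatorname{Re}\zeta\ge0).$$
With $\varrho=\varrho_0\sqrt\eta$, these estimates give
$$\log|p(e^\zeta)|\le-\frac{T\eta}{2c_*}\max(\operatorname{Re}\zeta,0)\qquad(|\zeta|\le\varrho).$$

The left-hand side is subharmonic. The mean of $\max(\operatorname{Re}\zeta,0)$ on $|\zeta|=\varrho$ is $\varrho/\pi$, and the Poisson kernel of this disc is at least $1/3$ for $|\zeta|\le\varrho/2$. Therefore
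$$\log|p(e^{\mathrm i\theta})|\le-\frac{T\eta\varrho}{6\pi c_*}\qquad(|\theta|\le\varrho/2).$$
From any $\lambda\in[0,1)$, this arc has harmonic measure at least $\varrho/(2\pi)$ in the unit disc. Hence
$$\log|p(\lambda)|\le-\frac{\varrho_0^2}{12\pi^2c_*}\,\eta^2T.$$
Continuity and the substitution $x\mapsto-x$ cover the rest of $\Omega$. Take $\alpha=\min\{1/2,\ \varrho_0^2/(12\pi^2c_*)\}$. ∎

**Theorem 3.1.** *Let $c>c_*$. Suppose that a filter on the points (1.2) satisfies $\|d\|_E\le e^{-cN}$, and that $|d(\lambda)|\ge1$ for at least one $\lambda\in\Omega$. Then*
$$\max\{N\|w\|_1,\,2\}\ge\exp\big(\alpha(c-c_*)^2N/c\big).$$

*Proof.* On $\Gamma$, we have
$$|(1+x^N)/(z_j-x)|\le N.\tag{3.3}$$
Thus the numerator in (2.1) satisfies $\|p\|_\Gamma\le N\|w\|_1$. Also $\|p\|_\Omega\ge1$ and $\|x^{-N}p\|_E\le2e^{-cN}$. Apply Lemma 3.1 with $J=N$, $\delta=e^{-cN}$, and $\eta=1-c_*/c$. ∎

### 3.2 Lower bound for arbitrary methods.

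Theorem 3.1 leaves open whether a nonlinear method can do better. To exclude this, we construct two problems that the enclosures cannot distinguish. The first step is a duality argument of the kind used in optimal recovery [12].

Fix $s\in\{1,2\}$ and $\eta,\varepsilon\in(0,1)$. Assume
$$N\le\frac{1-\eta}{s\,c_*}\log\frac1\varepsilon,\qquad\text{and put}\qquad\beta=\frac{\varepsilon^{1-\alpha\eta^2}}{40N^4}.\tag{3.4}$$
Let $\mathcal R_s$ be the space of functions $f=p/(1+x^N)^s$ with $\deg p\le sN$. On it, define the seminorm
$$|f|_*=\big\|(1+x^N)^s(f-f(\infty))\big\|_\Gamma,$$
which vanishes exactly on constants.

**Lemma 3.2.** *Let $\mathcal Lf$ be either $f(\lambda)$ or $(f(\lambda')-f(\lambda))/\beta$, where $\lambda,\lambda'\in\Omega$ and $|\lambda'-\lambda|=\beta$. There are finitely many $\xi_i\in E$ and $\mu_i\in\mathbb R$, with $\sum_i|\mu_i|\le1/2$, such that*
$$\Big|\beta\,\mathcal Lf-\sum_i\mu_if(\xi_i)\Big|\le\frac\varepsilon{N^2}|f|_*\qquad(f\in\mathcal R_s).\tag{3.5}$$

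*Proof.* We have $\|p\|_\Gamma\le|f|_*+4\|f\|_E$ and $\|x^{-sN}p\|_E\le4\|f\|_E$. Lemma 3.1 gives
$$\|p\|_\Omega\le\varepsilon^{\alpha\eta^2}\big(|f|_*+4\varepsilon^{-1}\|f\|_E\big).$$
Markov's inequality $\|p'\|_\Omega\le(sN)^2\|p\|_\Omega$ gives $\|f'\|_\Omega\le(4N^2+2N)\|p\|_\Omega$. So $|\mathcal Lf|\le5N^2\|p\|_\Omega$ in both cases, and
$$\beta|\mathcal Lf|\le\frac\varepsilon{8N^2}|f|_*+\frac12\|f\|_E.$$

By the Hahn–Banach theorem, $\beta\mathcal L$ is a sum of two functionals, each dominated by one of these two seminorms. The second is represented by a complex measure on $E\cup\{\infty\}$ of total variation at most $1/2$. We may replace this measure by its real part, since $f\mapsto\overline{f(\bar x)}$ preserves $\mathcal R_s$ and $|\cdot|_*$ and conjugates $\mathcal Lf$.

Finally, partition $E\cup\{\infty\}$ finely, and move the mass of each cell to a finite point of that cell. This preserves the total mass and does not increase the variation. It changes the functional arbitrarily little on the finite-dimensional space $\mathcal R_s$ modulo constants, where $|\cdot|_*$ is a norm. A sufficiently fine partition gives (3.5). ∎

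Call a real symmetric matrix $A$ and a real vector $\boldsymbol v$ an *admissible problem* if

- $A$ has one simple eigenvalue in $(-1,1)$ and all its other eigenvalues lie in $E$;
- the corresponding unit eigenvector $\boldsymbol x$ satisfies $|\boldsymbol x^{\mathsf T}\boldsymbol v|=1$, and $\|\boldsymbol v\|_2^2\le3/2$.

We take $B=I$, $V=\boldsymbol v$, and $\ell=m=t=1$. For these problems $|W|=1$, so the constants in the error bounds of Section 2.5 are absolute.

**Theorem 3.2.** *Assume (3.4).*

1. *There are two admissible problems with the same $\boldsymbol v$ whose data $\mathcal D_s$ differ by at most $\varepsilon$ in every entry, and whose eigenvalues in $\Omega$ differ by $\beta$.*
2. *If $s=1$, there are two admissible problems with the same $\boldsymbol v$ such that $\|Y_j-Y_j'\|_2\le\varepsilon$ for all $j$, and the sine of the angle between their eigenvectors for $\Omega$ is at least $\beta$.*

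*Proof.* For the first part, take $\lambda,\lambda'\in(-1,1)$ at distance $\beta$, and use the second functional of Lemma 3.2. With $\mu_i^\pm=\max(\pm\mu_i,0)$, set
$$A=\operatorname{diag}(\lambda,\xi_1,\xi_2,\dots),\qquad\boldsymbol v=\Big(1,\sqrt{\mu_1^+},\sqrt{\mu_2^+},\dots\Big)^{\mathsf T},$$
$$A'=\operatorname{diag}(\lambda',\xi_1,\xi_2,\dots),\qquad\boldsymbol v'=\Big(1,\sqrt{\mu_1^-},\sqrt{\mu_2^-},\dots\Big)^{\mathsf T}.$$
Then (3.5) reads
$$|\boldsymbol v'^{\mathsf T}f(A')\boldsymbol v'-\boldsymbol v^{\mathsf T}f(A)\boldsymbol v|\le\varepsilon N^{-2}|f|_*.$$
The data are the values $\boldsymbol v^{\mathsf T}f(A)\boldsymbol v$ for
$$f=\frac1{z_j-x},\qquad\text{and, if }s=2,\qquad f=\frac1{(\bar z_i-x)(z_j-x)},\quad f=\frac x{(\bar z_i-x)(z_j-x)}.$$
Since $\bar z_i$ is also a quadrature point, these functions belong to $\mathcal R_s$, and (3.3) gives $|f|_*\le N^2$. Taking $f=1$ shows that $\|\boldsymbol v'\|_2=\|\boldsymbol v\|_2$. An orthogonal change of basis in the second problem therefore makes $\boldsymbol v'=\boldsymbol v$ without changing its data.

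For the second part, use $\mathcal Lf=f(\lambda)$ with $\lambda\in(-1,1)$, and set
$$A=\operatorname{diag}(\lambda,\xi_1,\xi_2,\dots,R),\qquad\boldsymbol v=\big(1,\sqrt{|\mu_1|},\sqrt{|\mu_2|},\dots,0\big)^{\mathsf T},$$
$$\boldsymbol u=\big(\beta,-\operatorname{sgn}(\mu_1)\sqrt{|\mu_1|},-\operatorname{sgn}(\mu_2)\sqrt{|\mu_2|},\dots,u_*\big)^{\mathsf T}.$$
Here $u_*$ makes $\boldsymbol u$ a unit vector, which is possible because $\beta^2+1/2\le1$. Then
$$\boldsymbol u^{\mathsf T}f(A)\boldsymbol v=\beta f(\lambda)-\sum_i\mu_if(\xi_i).$$
By (3.5) and (3.3), we have $\boldsymbol u^{\mathsf T}\boldsymbol v=0$ and $|\boldsymbol u^{\mathsf T}Y_j|\le\varepsilon/N$.

Let $Q=I-2\boldsymbol u\boldsymbol u^{\mathsf T}$ and $A'=QAQ$. Since $Q\boldsymbol v=\boldsymbol v$, the problem $(A',\boldsymbol v)$ is admissible and $Y_j'=QY_j$. Hence $\|Y_j'-Y_j\|_2\le2\varepsilon/N\le\varepsilon$. The two eigenvectors are $\boldsymbol e_1$ and $Q\boldsymbol e_1$. The sine of their angle is $2\beta\sqrt{1-\beta^2}\ge\beta$. ∎

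One set of enclosures of radius $\varepsilon$ is valid for both problems, so a correct verification method must enclose both answers. Under (3.4), $\beta=\varepsilon^{1-\alpha\eta^2+o(1)}$ as $\varepsilon\to0$. Saving a fixed fraction of the points in (2.16) thus costs a fixed fraction of the verified digits. This proves the necessity claims of Section 1.

**Remark 3.1.** The obstruction comes from the errors in the data. The transformed Chebyshev polynomial
$$p(x)=\tfrac12\Big[\big(R+\sqrt{R^2-x^2}\big)^{2q}+\big(R-\sqrt{R^2-x^2}\big)^{2q}\Big]$$
satisfies $|p|\le x^{2q}$ on $E$ and $p\ge\frac12e^{2q\operatorname{arcosh}R}$ on $\Omega$. In exact arithmetic, it attains the exponent $\operatorname{arcosh}R$, which is much larger than $c_*$ for $R$ near one.

**Remark 3.2.** The first part of Theorem 3.2 concerns enclosures of inner products. It does not cover eigenvalue bounds that use the vectors $Y_j$ in other ways or evaluate new residuals with $A$ and $B$.

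### 3.3 Effect of the distribution of the points.

The formula $c_*=1/\max\nu$ is a case of a density criterion. In this subsection, $z_1,\dots,z_N\in\Gamma$ are points depending on $N$ with the following properties.

- Their mutual distances are at least $\chi/N$ for a fixed $\chi>0$.
- Their normalized counting measures converge weakly to $\sigma(\theta)\,\mathrm d\theta/(2\pi)$, with $\sigma$ continuous and positive.

The construction below selects a subset of the points, as in mock-Chebyshev interpolation [4].

**Theorem 3.3.** *Fix $\lambda\in(-1,1)$ and $c>0$. Filters $d_N$ on these points with*
$$d_N(\lambda)=1,\qquad\|w\|_1\le e^{o(N)},\qquad\|d_N\|_E\le e^{-cN+o(N)}$$
*exist if and only if $c\le\min_\theta\sigma(\theta)/\nu(\theta)$.*

*Proof.* For a continuous density $f$, let
$$U_f(x)=\frac1{2\pi}\int_{-\pi}^\pi\log|x-e^{\mathrm i\theta}|\,f(\theta)\,\mathrm d\theta.$$
This function is continuous on $\mathbb C$.

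Suppose that the filters exist. Put $Q_N=\prod_j(x-z_j)$ and $p_N=d_NQ_N$. Truncating the logarithm from below shows that $N^{-1}\log|Q_N|$ and $N^{-1}\log|Q_N/(x-z_j)|$ are at most $U_\sigma+o(1)$, uniformly in $j$ and on compact sets. Hence $N^{-1}\log|p_N|\le U_\sigma+o(1)$ there.

On $|x|=1+h$, we have $|d_N|\le e^{o(N)}/h$. The harmonic measure of $E$ outside this circle is at least $\omega-\max_{|x|\le1+h}\omega$. Apply the two-constants theorem there and then let $h\to0$. We obtain
$$N^{-1}\log|p_N|\le U_\sigma-c\,\omega+o(1)$$
uniformly on compact sets.

Near $\Gamma$, the distributional Laplacian of $U_\sigma-c\,\omega$ is the measure $(\sigma-c\nu)\,\mathrm d\theta$ on $\Gamma$. If $c\nu>\sigma$ somewhere, this function is superharmonic and not harmonic in a small disc centered on $\Gamma$. In that disc, it strictly exceeds the Poisson integral of its boundary values. Since $\log|p_N|$ is subharmonic, there are $c_1>0$ and an arc of $\Gamma$ on which $N^{-1}\log|p_N|\le U_\sigma-c_1+o(1)$. As $U_\sigma$ is harmonic in the unit disc,
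$$\limsup N^{-1}\log|p_N(\lambda)|<U_\sigma(\lambda)=\lim N^{-1}\log|Q_N(\lambda)|.$$
This contradicts $d_N(\lambda)=1$.

Conversely, let $c\nu\le\sigma$. By discarding points from the arcs of slowly refined partitions, choose index sets $\mathcal J$ of odd size $2L+1$ whose counting measures, divided by $N$, converge to $c\nu\,\mathrm d\theta/(2\pi)$. With $a_i$ from (2.5), put
$$f_N(x)=\frac{\prod_{i=1}^L(1-a_ix^2)}{\prod_{j\in\mathcal J}(1-\bar z_jx)}.$$

As $L\to\infty$, we have $\kappa_1\to0$ and $K_1\to\pi/2$. By (2.8), the function
$$\frac1{2L}\sum_{i,\pm}P_{\pm\sqrt{a_i}}(\theta)=\frac1L\sum_iP_{a_i}(2\theta)$$
converges uniformly to $\pi K'\nu(\theta)/(4K)$. Its mean is one, so $\nu$ has mean $4K/(\pi K')$ and $2L/N\to4cK/(\pi K')$. Poisson's formula now shows that $N^{-1}\sum_i\log|1-a_ix^2|\to U_{c\nu}(x)$ uniformly for $|x|\le1$.

The denominator has the same limit, locally uniformly for $|x|<1$. Moreover,
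$$N^{-1}\sum_{i\in\mathcal J\setminus\{j\}}\log|z_i-z_j|-U_{c\nu}(z_j)\to0$$
uniformly in $j\in\mathcal J$. Indeed, separation bounds the contribution of the terms with $|z_i-z_j|<h$ by $O(h\log(1/h))$. Thus $|f_N(\lambda)|$, $\|f_N\|_{[-1/R,1/R]}$, and the moduli of all residues of $f_N$ are $e^{o(N)}$.

For $x\in E$, (2.7) gives
$$|f_N(x)|=|x|^{-1}|Z(x^{-2})|\,|f_N(1/x)|\le e^{-cN+o(N)}.$$
Since $f_N(\infty)=0$, the function $d_N=f_N/f_N(\lambda)$ is a filter with the required properties. ∎

**Remark 3.3.** The exponent $\min\sigma/\nu$ is at most $\pi K'/(4K)$, with equality only when $\sigma$ is proportional to $\nu$. This value is the exponent of the Zolotarev filter with poles on $\Gamma$ [6, Corollary 4.2]. Equispaced points are limited by their density at $\pm1$, where $\nu$ is largest.

## 4 Numerical illustration

Table 4.1 evaluates the closed formulas for the exponents. It is not a floating-point experiment.

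**Table 4.1.** Exponents of the filters per quadrature point.

| $R$ | Trapezoidal, $\log R$ | Optimal stable, $c_*$ | Gain, $c_*/\log R$ | Exact data, $\operatorname{arcosh}R$ | Zolotarev points, $\pi K'/(4K)$ |
|---|---|---|---|---|---|
| 1.01 | 0.00995 | 0.0156 | 1.57 | 0.141 | 0.411 |
| 1.1 | 0.0953 | 0.150 | 1.57 | 0.444 | 0.660 |
| 5/3 | 0.511 | 0.786 | 1.54 | 1.10 | 1.19 |
| 2 | 0.693 | 1.05 | 1.52 | 1.32 | 1.38 |
| 10 | 2.30 | 2.97 | 1.29 | 2.99 | 3.00 |

The gain is close to its limit $\pi/2$ already at $R=2$. For the tabulated values $R\le2$, reweighting asymptotically removes more than a third of the points required in [9, 10]. At $R=1.01$, exact data would permit an exponent nine times $c_*$. By Theorem 3.1, none of that further gain is available with subexponential amplification.

## 5 Conclusions

We determined the best stable convergence exponent, $c_*=\frac12(1-R^{-2})K'(R^{-2})$, of complex moments computed from equispaced points on a circle for Hermitian pencils. Explicit weights attain it with at most logarithmic amplification of rounding errors, and they fit into both existing verification approaches. Beyond this exponent, the weights grow exponentially. Nonlinear processing of the same enclosures does not lower the leading term of the worst-case number of points.

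Two questions remain. One is whether the factor $\log N$ in (2.9) can be replaced by a constant. The other is the threshold for eigenvalues when a method may use the enclosed vectors $Y_j$ in any way.
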